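# Sufficiently Rich Inputs for Switched Linear Systems with Hidden Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single linear system, persistence of excitation can be guaranteed before the experiment by a condition on the input. This paper gives such a condition for systems that switch, arbitrarily and without being observed, among $S$ subsystems with $n$ parameters each. Almost every input satisfies the condition, and so does almost every sum of $O(nS)$ sinusoids. For switched FIR systems, we determine exactly how often the subsystems must be active for one scalar input to identify all separated parameter sets. A total of $n(2S-1)$ samples can suffice, whereas the known bounds are quadratic in $S$. The proof rests on a rank theorem showing that overlapping windows of one signal behave like independent regressors. For noise-free switched ARX systems the answer is different. Each subsystem needs $nS+O(n)$ well-spaced samples, and $\Theta(nS)$ sinusoids are necessary and sufficient. A total linear in $S$ is restored if each subsystem has one long enough uninterrupted run.

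***Keywords—*** Switched linear systems, Persistence of excitation, Sufficient richness, Hankel matrices.

## 1 Introduction

A switched linear (SL) system produces each output sample from one of finitely many linear subsystems. When the active subsystem is not recorded, the data must determine both the parameters and the switching sequence. The known persistence of excitation (PE) conditions for this problem concern the regressors. An experimenter, however, chooses only the input. Successive regressors share most of their entries, and in an autoregressive model they also depend on the unknown system.

For one linear system this gap is closed by sufficient richness [5] and by the fundamental lemma [6]: a single condition on the input makes the data informative for every controllable system of a given order. We seek the corresponding result for SL systems.

### 1.1 Problem Statement

Consider
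$$y_k=x_k^T\theta^*_{\zeta_k^*}+\varepsilon_k,\qquad k=1,\dots,N,\tag{1}$$
with parameters $\theta_1^*,\dots,\theta_S^*\in\mathbb R^n$ and switching sequence $\zeta_k^*\in\{1,\dots,S\}$. Write $C_s=\{k:\zeta_k^*=s\}$ and $N_s=|C_s|$. As in [1], the unknowns are estimated from
$$\min_{\theta_1,\dots,\theta_S,\ \zeta}\ \sum_{k=1}^N\big(y_k-x_k^T\theta_{\zeta_k}\big)^2.\tag{2}$$
The noise is zero unless stated otherwise.

Two kinds of regressors are studied. *Delay regressors* are windows of one scalar signal $w$:
$$x_k=(w_{hk+j})_{j\in J},\tag{3}$$
where $J$ is a set of $n$ nonnegative integers and $h\ge1$ is an integer. A finite impulse response (FIR) model has $h=1$ and $J=\{0,\dots,n-1\}$. Several inputs are covered by interleaving them. *ARX regressors* are
$$x_k=(y_{k-1},\dots,y_{k-n_a},u_{k-1},\dots,u_{k-n_b})^T,\qquad n=n_a+n_b,\quad n_a,n_b\ge1.\tag{4}$$

The input is fixed first. It must then work for all parameters, initial conditions and switching sequences that activate each subsystem often enough.

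### 1.2 Existing PE conditions

The algebraic approach [2] imposes a rank condition that requires $\binom{n+S}{n}-1$ samples. Bako's conditions [3, 4] require $nS^2$. Mu, Chen, Cheng and Bai [1] reduced the number to
$$Q(S)=\frac{(n-1)S^2+(n+1)S}{2}$$
for regressors in general position, and suggested that their condition is close to necessary. All of these are conditions on the measured regressors. Petreczky and Bako [7] give conditions on the input, but treat the switching signal as a known input.

Several ideas used below come from elsewhere.

1) Counting dimensions to obtain experiments that work for all parameters is the method of Sontag [8].

2) For regressors with independent generic entries, the link between ranks and unions of matroids is classical [9]. Lester and Sørensen [10], following Hair and Sahai, use it for the related problem of sorted projections. The argument sets each regressor equal to a chosen coordinate vector, which the overlaps in (3) forbid.

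3) Exchanging the two arguments of a bilinear system and stratifying by rank is the idea behind geometric rank [11]. Degenerating minors to their diagonal terms is standard for determinantal ideals [12].

### 1.3 Contributions

We define richness of order $r$, a property of the input alone. The main results are as follows.

1) Windows of a rich signal satisfy the same rank formula as independent generic regressors (Theorem 1). This gives a necessary and sufficient PE condition for switched FIR systems under almost every input (Theorem 2).

2) One rich input identifies all switched ARX systems that satisfy a reachability condition, under arbitrary switching (Theorem 3).

3) The number of well-spaced samples in Theorem 3 is asymptotically exact, and the number of sinusoids is optimal up to a constant factor (Theorem 4).

Section 2 introduces the input condition and treats delay regressors. Section 3 treats ARX systems, and Section 4 concludes.

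## 2 Persistence of Excitation

Call the true parameters *separated* if $x_k^T(\theta_i^*-\theta_l^*)\ne0$ for all $k$ and all $i\neq l$. This is Assumption 1, parts 1) and 2), of [1].

**Definition 1.** The data are *PE* if the solution of (2) is unique up to relabeling the subsystems. The regressors and the switching sequence are *universally PE* if the data (1) are PE for every separated choice of parameters.

Neither general position nor the classical rank condition on the input gives a linear sample bound.

**Example 1.** Take the FIR model with $n=2$ and $w_m=(m-1)!$ for $m\geq1$, so that $x_k=(k-1)!\,(1,k)^T$. Any two regressors are independent, and $w$ satisfies no linear recurrence with constant coefficients. Let $\theta_s^*=(-S(s-1),1)^T$ be active for $S(s-1)<k\le Ss$. These parameters are separated. Yet $y_k/(k-1)!\in\{1,\dots,S\}$, so the vectors $(j,0)^T$, $1\le j\le S$, also fit all $S^2$ samples.

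We will use the following observation repeatedly.

**Lemma 1.** *Suppose the parameters are separated and a solution of (2) is not a relabeling of the true one. Let $T$ be the set of $s$ for which $\theta_s^*$ is absent from this solution, and let $t=|T|$. Then $t\ge1$. The samples in $\bigcup_{s\in T}C_s$ are assigned to at most $t$ vectors, none of which is a true parameter vector.*

*Proof:* The solution fits every sample exactly. By separation, $\theta_i^*$ fits only the samples in $C_i$. Hence $T=\emptyset$ would force a relabeling, and the samples of $T$ cannot be assigned to true vectors. The solution contains $S-t$ distinct true vectors, which leaves at most $t$ others. ∎

### 2.1 A New Condition on the Input

For a field $K\subset\mathbb R$, let $\operatorname{trdeg}K$ be its transcendence degree over $\mathbb Q$. A field generated by $D$ numbers has $\operatorname{trdeg}K\le D$. A *$K$-relation* of a sequence $w$ is a finitely supported sequence $\lambda$ in $K$ such that $\sum_m\lambda_mw_m\in K$.

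**Definition 2.** An infinite real sequence $w$ is *rich of order $r$* if, for every field $K\subset \mathbb R$ with $\operatorname{trdeg}K<r$, it has at most $\operatorname{trdeg}K$ linearly independent $K$-relations.

Informally, tuning $D<r$ parameters cannot make the signal satisfy more than $D$ independent linear equations. The classical rank condition excludes only the shifts of a single equation.

**Proposition 1.**

1) *A sequence with algebraically independent entries is rich of every order.*

2) *If the $2r$ numbers $\alpha_l,\cos\omega_l$ are algebraically independent, then $w_m=\sum_{l=1}^r\alpha_l\cos(m\omega_l)$, $m\ge0$, is rich of order $r$.*

*Proof:* Let $D=\operatorname{trdeg}K$ and take $R$ independent $K$-relations.

1) Suppose the relations involve $L$ entries of $w$. These entries have transcendence degree at most $L-R$ over $K$. Thus $L\le D+L-R$.

2) Let $D<r$, put $z_l=\cos\omega_l$, and let $T_m$ be the Chebyshev polynomials. Through $\lambda\mapsto\sum_m\lambda_mT_m$, the relations give linearly independent polynomials $f_1,\dots,f_R$ over $K$ with $\sum_l f_i(z_l)\alpha_l\in K$.

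Let $e\le r$ be the transcendence degree of $K(z)$ over $K$, and put $q=\min(R,e)$. Linear independence makes $\det[f_i(Z_l)]_{i,l\le q}$ a nonzero polynomial. Evaluating it at $q$ of the $z_l$ that are algebraically independent over $K$ shows that $[f_i(z_l)]$ has rank at least $q$. So $\alpha$ has transcendence degree at most $r-q$ over $K(z)$, and
$$2r\le D+e+r-q.$$
The case $q=e$ would give $r\le D$. Therefore $R=q\le D+e-r\le D$. ∎

Random variables with a joint density are algebraically independent almost surely. Hence Gaussian white noise is almost surely rich of every order, and almost every multisine of the above form is rich of order $r$. By the Lindemann–Weierstrass theorem, the bounded sequence $\cos\sqrt2,\cos\sqrt3,\cos\sqrt5,\dots$, indexed by the primes, is an explicit example for part 1).

### 2.2 A Rank Theorem for Delay Regressors

Let $E$ be a finite set of times, and attach a vector $v_k\in\mathbb Q^d$ to each $k\in E$. For $F\subset E$, put $\operatorname{rk}F=\dim\operatorname{span}\{v_k:k\in F\}$.

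Let $P$ be an $n\times d$ matrix with rows $P_j$, $j\in J$. For the regressors (3), the equations $x_k^TPv_k=0$ can be read as equations for the signal:
$$M(P)w=0,\qquad M(P)_{k,m}=\begin{cases}P_{m-hk}\,v_k,&m-hk\in J,\\0,&\text{otherwise.}\end{cases}$$
The rows of $M(P)$ can be dependent because the windows overlap. The next lemma bounds the set of $P$ for which this happens.

**Lemma 2.** *For $0\le\delta\le|E|$, let $\rho(\delta)=\min\{\operatorname{rk}F:F\subset E,\ |F|=\delta\}$. The cone*
$$Y_\delta=\{P\in\mathbb C^{n\times d}:\operatorname{rank}M(P)\le|E|-\delta\}$$
*has dimension at most $n(d-\rho(\delta))$.*

*Proof:* We may assume $\delta\ge1$. Put $R=|E|-\delta$, and let $\mathfrak a$ be the homogeneous ideal generated by the minors of $M(P)$ of size $R+1$.

Give each variable in $P_j$ the weight $c-j^2$, where $c>\max_{j\in J}j^2$. The initial form of a polynomial is the sum of its terms of largest weight. In each degree, $\mathfrak a$ and its ideal of initial forms $\operatorname{in}(\mathfrak a)$ have the same vector space dimension, by Gaussian elimination. They therefore have the same Hilbert function, and their zero sets have the same dimension.

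Fix $j\in J$ and $I\subset E$ with $|I|=R+1$. Consider the minor with rows $I$ and columns $\{hk+j:k\in I\}$. A permutation $\pi$ of $I$ contributes either zero or
$$\pm\prod_{k\in I}P_{j+h(\pi(k)-k)}\,v_k.$$
Since $\sum_{k\in I}(\pi(k)-k)=0$, the weight of this product is
$$(R+1)(c-j^2)-h^2\sum_{k\in I}(\pi(k)-k)^2.$$
The identity is the unique maximizer. So $\prod_{k\in I}P_jv_k$ is either zero or the initial form of the minor. In both cases it belongs to $\operatorname{in}(\mathfrak a)$.

At a zero of $\operatorname{in}(\mathfrak a)$, each row $P_j$ is therefore nonzero on at most $R$ of the $v_k$. It annihilates at least $\delta$ of them, and so lies in one of finitely many subspaces of dimension at most $d-\rho(\delta)$. Summing over the $n$ rows gives the bound. ∎

**Theorem 1.** *Let the regressors have the form (3), with $w$ rich of order $nd$. Then*
$$\operatorname{rank}\{x_k\otimes v_k:k\in E\}=\min_{F\subset E}\big(|E\setminus F|+n\operatorname{rk}F\big).\tag{5}$$
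*No choice of regressors in $\mathbb R^n$ gives a larger rank.*

*Proof:* For any regressors, the vectors indexed by $F$ lie in a space of dimension $n\operatorname{rk}F$. This gives the upper bound.

By the matroid union theorem [13], the right side of (5) is the largest size of a subset of $E$ that splits into $n$ sets with linearly independent $v_k$. Take such a subset. Extend each of its $n$ parts to a basis of $\mathbb Q^d$, attaching the added vectors to distinct new times. It now suffices to prove that the $x_k\otimes v_k$ are independent when $E$ is a disjoint union of $n$ bases. In that case $|E|=nd$ and $\rho(\delta)\ge\delta/n$.

Suppose they are dependent. Then some real $P\ne0$ satisfies $M(P)w=0$. Scale $P$ so that one entry equals $1$, and write $R=\operatorname{rank}M(P)=nd-\delta$. Lemma 2 gives $\dim Y_\delta\le R$.

The cone $Y_\delta$ is defined over $\mathbb Q$, so each of its points has transcendence degree at most $R$. Apply this to $\tau P$, with $\tau$ transcendental over $\mathbb Q(P)$. It follows that $\operatorname{trdeg}\mathbb Q(P)\le R-1<nd$. But the rows of $M(P)$ supply $R$ independent $\mathbb Q(P)$-relations of $w$. This contradicts richness. ∎

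### 2.3 A Necessary and Sufficient PE Condition

For the rest of this section, number the subsystems so that $N_1\le\dots\le N_S$.

**Assumption 1.** For every $t\in\{1,\dots,S\}$, at least one of the following holds:

a) $N_t\ge t(n-1)+1$;

b) $N_{t-a+1}+\dots+N_t\ge n(t+a-1)$ for some $a\in\{1,\dots,t\}$.

Requiring a) for every $t$ gives the counts in [1]. Alternative b) holds with $a=t$ as soon as every subsystem is active $2n$ times.

The proof of necessity uses the following lemma.

**Lemma 3.** *Let $n\ge2$, and suppose a) and b) both fail at $t$. Then there is a bipartite multigraph with $t$ vertices on each side and left degrees $N_1,\dots,N_t$, in which every nonempty edge set $F$, with vertex set $V(F)$, satisfies*
$$|F|\le n(|V(F)|-1)-1.\tag{6}$$

*Proof:* Join every pair of the $2t$ vertices by $n-1$ parallel edges. The edge sets whose nonempty subsets all satisfy (6) are the independent sets of a matroid. This is the $(n,n+1)$-sparsity matroid, which exists because $n+1<2n$ [14].

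For a set $W$ of $a\ge1$ left vertices, let $G_W$ consist of all edges from $W$ to the right side. By Rado's theorem [13], the required graph exists if each $G_W$ has matroid rank at least $\sum_{s\in W}N_s$. Since a) and b) fail, it is enough to show that this rank is at least
$$\min\{at(n-1),\ n(a+t-1)-1\}.$$
If $G_W$ is independent, its rank is the first number. Suppose it is dependent.

Given a vertex set $U$ and two of its vertices, take the $n-1$ edges between them. Join every other vertex of $U$ to the first by $n-1$ edges and to the second by one edge. The resulting set is independent and has $n(|U|-1)-1$ edges. It is therefore a basis for the edges inside $U$.

Call $U$ *spanned* if all edges inside it lie in the closure of $G_W$. If two spanned sets share two vertices, the basis built on those vertices shows that their union is spanned.

Let $U$ be the vertex set of a circuit in $G_W$. The circuit has rank $n(|U|-1)-1$, so $U$ is spanned. Moreover $|U|\ge3$, and $U$ meets both sides. By the symmetry of $G_W$, exchanging one vertex of $U$ for another vertex of $G_W$ on the same side gives a spanned set. Each such set shares at least two vertices with $U$. Hence the whole vertex set of $G_W$ is spanned, and the rank is $n(a+t-1)-1$. ∎

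**Theorem 2.** *Let the regressors have the form (3).*

1) *If $w$ is rich of order $n(2S-1)$, then the regressors are universally PE with every switching sequence that satisfies Assumption 1.*

2) *If $w$ has algebraically independent entries, then they are universally PE with no other switching sequence.*

*Proof:* 1) Suppose that some separated parameters admit a second solution, and take $T$ and $t$ from Lemma 1. Form a bipartite multigraph whose left vertices are the $\theta_s^*$, $s\in T$, and whose right vertices are the at most $t$ false vectors. Each $k\in\bigcup_{s\in T}C_s$ is an edge from its true vector to its assigned vector.

Let $P$ have these vectors as columns, and let $v_k$ be the signed incidence vector of edge $k$. Then
$$Pv_k\ne0,\qquad x_k^TPv_k=0.$$

We claim that $|F|<n\operatorname{rk}F$ for every nonempty edge set $F$. Otherwise, take a minimal violating $F$. Apply Theorem 1 inside the span of its incidence vectors, which has dimension at most $2S-1$. For a proper subset $F'$ of $F$, minimality gives
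$$|F\setminus F'|+n\operatorname{rk}F'\ge|F|\ge n\operatorname{rk}F.$$
So the $x_k\otimes v_k$, $k\in F$, span $\mathbb R^n\otimes\operatorname{span}\{v_k:k\in F\}$. This forces $Pv_k=0$ on $F$, a contradiction.

By the claim, at most $n-1$ edges join any two vertices. Each subsystem in $T$ thus has at most $t(n-1)$ samples. Also, any $a$ subsystems in $T$ have fewer than $n(a+t-1)$ samples in total. The $i$th largest count in $T$ is at least $N_{t-i+1}$, so a) and b) both fail at $t$.

2) Suppose Assumption 1 fails at $t$. If $N_1=0$, then $\theta_1^*$ is undetermined. Otherwise $1\le N_t\le t(n-1)$, so $n\ge2$.

Take the graph of Lemma 3. Identify the edges at left vertex $s$ with $C_s$, and put $E=C_1\cup\dots\cup C_t$. Add isolated left vertices $t+1,\dots,S$. Let $d=S+t$ and let $v_k\in\mathbb Q^d$ be the incidence vectors. Summing (6) over connected components gives $n\rho(\delta)>\delta$ for all $\delta\ge1$.

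Restrict $w$ to a segment of length $L$ containing all regressor entries. The solutions $P$ of $M(P)w=0$ form a linear space defined over $\mathbb Q(w)$, of dimension at least $nd-|E|$. Choose a real solution whose transcendence degree over $\mathbb Q(w)$ equals this dimension.

Write $R=\operatorname{rank}M(P)=|E|-\delta$. Let $R'\ge R$ be the dimension of the space of all $\mathbb Q(P)$-relations of the segment. Then
$$L+nd-|E|\le\operatorname{trdeg}\mathbb Q(P,w)\le\operatorname{trdeg}\mathbb Q(P)+L-R'.$$
Together with Lemma 2, this gives
$$nd-\delta+(R'-R)\le\operatorname{trdeg}\mathbb Q(P)\le nd-n\rho(\delta).$$
Therefore $\delta=0$ and $R'=R$, and the entries of $P$ are algebraically independent.

Take the first $S$ columns of $P$ as the true parameters. Replacing $\theta_1^*,\dots,\theta_t^*$ by the last $t$ columns gives a different exact fit.

It remains to check separation. Suppose $x_k^T(\theta_i^*-\theta_l^*)=0$ for some $k$ and $i\ne l$. This is a $\mathbb Q(P)$-relation with support $hk+J$. Since $R'=R$, it is a combination of rows of $M(P)$. Row $k'$ has support exactly $hk'+J$. Comparing the first and last nonzero positions shows that only row $k$ can occur. Then $k\in E$ and $\theta_i^*-\theta_l^*$ is parallel to $Pv_k$. As $n\ge2$, this contradicts the algebraic independence of the entries of $P$. ∎

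Universal PE also gives a tolerance to noise that is uniform in the parameters. For $S\ge2$, put $\gamma(\theta^*)=\min_{k,\,i\ne l}|x_k^T(\theta_i^*-\theta_l^*)|$.

**Proposition 2.** *Suppose the regressors and the switching sequence are universally PE. Then there is $\kappa>0$, depending only on them, with the following property. Whenever $\|\varepsilon\|_2<\kappa\gamma(\theta^*)$, every solution of (2) has the true switching sequence up to relabeling.*

*Proof:* Fix a sequence $\zeta$ that is not a relabeling of $\zeta^*$, and consider the linear map
$$\Lambda_\zeta(\theta^*,\theta)=\big(x_k^T(\theta^*_{\zeta_k^*}-\theta_{\zeta_k})\big)_{k\le N}.$$
Its kernel contains no point with separated $\theta^*$. The kernel is thus covered by the finitely many hyperplanes $x_k^T(\theta_i^*-\theta_l^*)=0$, and so lies in one of them (compare [10, Lemma 2.7]). Hence $\gamma(\theta^*)\le c_\zeta\|\Lambda_\zeta(\theta^*,\theta)\|_2$ for some $c_\zeta>0$.

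A solution of (2) satisfies $\|\Lambda_\zeta+\varepsilon\|_2\le\|\varepsilon\|_2$, so $\|\Lambda_\zeta\|_2\le2\|\varepsilon\|_2$. Take $\kappa=1/(2\max_\zeta c_\zeta)$. ∎

**Remark 1.** Theorem 2 also describes the regressors of ARX systems with process noise. Suppose $(x_1,u,\varepsilon)$ has a joint density. For each fixed switching sequence, $(x_1,u,y)$ is an invertible linear image of it, and there are finitely many sequences. Under any switching rule, the measured values are therefore algebraically independent almost surely. Interleaving $u$ and $y$ puts (4) in the form (3) with $h=2$. These regressors are thus universally PE exactly when Assumption 1 holds. Here the noise supplies part of the excitation.

### 2.4 In Comparison with Existing PE Conditions

**Corollary 1.** *For almost every signal $w$, the smallest $N$ for which the regressors (3) are universally PE with some switching sequence is*
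$$\min\{n(2S-1),\ Q(S)\}.$$

*Proof:* The counts $(n,2n,\dots,2n)$ and the counts $N_t=t(n-1)+1$ both satisfy Assumption 1. Their totals are the two numbers displayed.

For the lower bound, put $\sigma_t=N_1+\dots+N_t$ and $f(t)=\min\{n(2t-1),Q(t)\}$. We show $\sigma_t\ge f(t)$ by induction. Assumption 1 at $t=1$ gives $N_s\ge n=f(1)$ for all $s$.

Let $t\ge2$. If b) holds, then $\sigma_t\ge n(t-a)+n(t+a-1)=n(2t-1)$. If a) holds, then $\sigma_t\ge f(t-1)+t(n-1)+1$. This equals $Q(t)$ when $f(t-1)=Q(t-1)$. In the remaining case $n\ge2$ and $t\ge3$, so $t(n-1)+1\ge2n$ and $\sigma_t\ge n(2t-1)$. ∎

The count of [1] is therefore optimal for almost every input exactly when $n=1$, or $S\le2$, or $(n,S)\in\{(2,3),(3,3),(2,4)\}$. Table 1 compares the conditions.

| $(n,S)$ | Corollary 1 | Mu et al. [1] | Bako [3] | Vidal [2] |
|---|---|---|---|---|
| $(3,2)$ | 8 | 8 | 12 | 9 |
| $(5,5)$ | 45 | 65 | 125 | 251 |
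| $(10,7)$ | 130 | 259 | 490 | 19447 |
| $(10,10)$ | 190 | 505 | 1000 | 184755 |

*Table 1: Smallest sample sizes allowed by the four conditions.*

## 3 Switched ARX Systems

In a noise-free ARX system, the regressors of one subsystem depend on the parameters of all the others. The regressors (4) obey
$$x_{k+1}=A_kx_k+Bu_k,\qquad A_k=A(\theta^*_{\zeta_k^*}),\qquad A(\theta)=Z+e_1\theta^T.\tag{7}$$
Here $e_i$ is the $i$th unit vector, $B=e_{n_a+1}$, and $Z$ shifts the output block and the input block down by one place. The initial regressor $x_1$ is arbitrary.

Call a set of times *admissible* if there is an integer $\ell$ such that its elements exceed $\ell$, differ pairwise by at least $\ell$, and each satisfy
$$\operatorname{rank}\,[\,B,\ A_{k-1}B,\ \dots,\ A_{k-1}\cdots A_{k-\ell+1}B\,]=n.\tag{8}$$

Condition (8) replaces the controllability assumption of the classical theory, and does not involve the input. With $\ell=n$, it holds for every switching sequence when the parameter entries are algebraically independent, and hence for almost all systems. Indeed, the determinant is an integer polynomial in the parameters. It is nonzero when all subsystems equal $y_k=u_{k-n_b}$, for which (7) is a shift register.

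### 3.1 Sufficient conditions

**Theorem 3.** *Let $u$ be rich of order $n(2S+1)+1$. The following statements hold simultaneously for all parameters, initial regressors and switching sequences.*

1) *If each $C_s$ contains an admissible set of more than $n(2S+1)$ times, then every solution of (2) contains all the true parameter vectors.*

2) *If the parameters are separated and one admissible set contains more than $n(S+2)$ times from each $C_s$, then the data are PE.*

3) *Suppose $u$ is rich of order $3nS+1$, the parameters are separated, and each pair $(A(\theta_s^*),B)$ is reachable. If each $C_s$ contains $3n^2+n+1$ consecutive times, then the data are PE.*

*Proof:* Let a field $K$ contain the entries of $x_1$ and of the true parameters. Let $I$ be admissible, and suppose that $\eta_k^Tx_k=0$ with $0\ne\eta_k\in K^n$ for every $k\in I$.

Expanding (7) turns each of these equations into a $K$-relation of $u$. By (8), the last input with a nonzero coefficient has its index in $[k-\ell,k-1]$. These intervals are disjoint, so the relations are independent. Richness gives
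$$|I|\le\operatorname{trdeg}K\qquad\text{whenever }\operatorname{trdeg}K\le n(2S+1).\tag{9}$$

1) Suppose $\theta_s^*$ is absent from a solution $(\theta,\zeta)$. Take $\eta_k=\theta_s^*-\theta_{\zeta_k}$ on the admissible subset of $C_s$. The field $K=\mathbb Q(x_1,\theta^*,\theta)$ has $n(2S+1)$ generators, so (9) is violated.

2) Suppose the data are not PE, and take $T$ and $t$ from Lemma 1. Generate $K$ by $x_1$, the true parameters and the at most $t$ false vectors. Then
$$\operatorname{trdeg}K\le n(S+1+t)\le\min\{n(2S+1),\ tn(S+2)\}.$$
The admissible set has more than $tn(S+2)$ times in $\bigcup_{s\in T}C_s$. Taking $\eta_k=\theta^*_{\zeta_k^*}-\theta_{\zeta_k}$ at these times violates (9).

3) Again take $T$ and $t$ from Lemma 1, and let the run of subsystem $s$ begin at $k_s$. Generate $K$ by the false vectors and by $\theta_s^*$ and $x_{k_s}$ for $s\in T$. Then $\operatorname{trdeg}K\le3nt$.

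For $s\in T$ and $k=k_s+in$ with $1\le i\le3n+1$, expand $x_k^T(\theta_s^*-\theta_{\zeta_k})=0$ back to time $k_s$. This gives a $K$-relation. By reachability, its last input has index in $[k-n,k-1]$. We obtain $t(3n+1)>3nt$ independent relations, contradicting richness. ∎

### 3.2 Lower bounds

Part 3) of Theorem 3 needs only $O(n^2S)$ samples. Under arbitrary switching, quadratic growth in $S$ cannot be avoided.

**Theorem 4.**

1) *Let $S\ge3$ and let $u$ have algebraically independent entries. There are separated parameters, an initial regressor and a switching sequence for which the data are not PE, although one admissible set contains $n(S-2)$ times from $C_1$ and any prescribed number from every other $C_s$. The system satisfies (8) with $\ell=n$ along all switching sequences.*

2) *Let $u$ be any sum of $L$ sinusoids, with $1\le L\le n(S-3)/4$. There are $S$ distinct subsystems and a periodic switching sequence for which the data are not PE for any $N$, although one admissible set contains infinitely many times from each subsystem.*

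*Proof:* In both parts we place all regressors of subsystem 1 in a hyperplane through the origin, so that $\theta_1^*$ is undetermined. The vector $\theta_2^*$ will have algebraically independent entries. Put $A=A(\theta_2^*)$, so that $\Gamma=[B,AB,\dots,A^{n-1}B]$ is invertible.

1) Choose the entries of $x_1,\theta_1^*,\theta_2^*$ algebraically independent over $\mathbb Q(u)$, and let $K_0$ be the field they generate. Put $m=n(S-2)$ and $\tau_i=i(n+2)$ for $1\le i\le m$.

Give each of the subsystems $3,\dots,S$ exactly $n$ of the times $\tau_i$. Activate subsystem 1 at the times $\tau_i+1$, and subsystem 2 at all other times up to $\tau_m+1$. Afterwards, activate subsystems $2,\dots,S$ as long as the prescribed counts require.

Define the trajectory up to time $\tau_m+1$ by using the rule $y_{\tau_i}=u_{\tau_i}$ at the times $\tau_i$. This does not involve $\theta_3^*,\dots,\theta_S^*$. We have
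$$x_{\tau_i}=\Gamma(u_{\tau_i-1},\dots,u_{\tau_i-n})^T+A^nx_{\tau_i-n},$$
and the last term is a $K_0$-affine function of earlier inputs. By this triangular structure, the $m(n+1)$ entries of the pairs $(x_{\tau_i},u_{\tau_i})$ are algebraically independent over $K_0$.

For $s\ge3$, define $\theta_s^*$ as the unique solution of $x_\tau^T\theta_s^*=u_\tau$ at its $n$ times $\tau$. The resulting system produces the trajectory just defined, and
$$(e_1-B)^Tx_k=0\qquad\text{for all }k\in C_1.$$
Given the $x_{\tau_i}$, the $m$ new parameter entries are an invertible linear image of the $u_{\tau_i}$. They are thus algebraically independent over $K_0$. Hence (8) holds along all switching sequences, and the required admissible set exists.

To check separation, put $K=\mathbb Q(x_1,\theta^*)$. It is a subfield of $K_0(u_1,\dots,u_N)$ of transcendence degree $m$ over $K_0$. So the inputs have transcendence degree $N-m$ over $K$. Each $u_{\tau_i}$ is a $K$-affine function of earlier inputs. The other $N-m$ inputs are therefore algebraically independent over $K$.

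Let $\Delta$ be the difference of two distinct true parameter vectors, and write $\Delta^Tx_k$ as a $K$-affine function of those other inputs. It suffices to show that this function is not identically zero.

- For $k=1$, it is the nonzero constant $\Delta^Tx_1$.
- If $k>1$ and $k-1$ is not one of the $\tau_i$, the coefficient of $u_{k-1}$ is $\Delta^TB\ne0$.
- If $k-1=\tau_i$ belongs to subsystem $s$, then $x_k=(Z+(e_1+B)\theta_s^{*T})x_{k-1}$. The coefficient of $u_{k-2}$ is $\Delta^TZB+\Delta^T(e_1+B)\,\theta_s^{*T}B$. This is a nonzero integer polynomial in algebraically independent parameters.

2) Put $D=2L$ and $p=S-2$. There is a polynomial $q(z)=\sum_{i=0}^Dq_iz^i$ with $q_0q_D\ne0$ and $\sum_iq_iu_{k-i}=0$ for all $k>D$. Let $g$ be a polynomial of degree at most $H=np-1-D$. The bound on $L$ gives $H\ge D+n-1$. The product $f=qg$ satisfies
$$\sum_{i=0}^{np-1}f_iu_{k-1-i}=0,\qquad k>np.\tag{10}$$
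Split its coefficients into blocks $f^{(i)}=(f_{in},\dots,f_{in+n-1})^T$, $0\le i<p$.

Put $c=\Gamma^{-1}A^{n-1}e_1$. This vector is nonzero, because the first entry of $A^{n-1}e_1$ is a nonzero integer polynomial in $\theta_2^*$. We choose $g$ so that $c^Tf^{(i)}\ne0$ for all $i$. Since these are linear forms in $g$, it suffices to treat each $i$ separately. Let $j_-\le j_+$ be the first and last nonzero positions of $c$, counted from $0$.

- If $in+j_-\ge D$, then $g=z^{in+j_--D}$ gives the value $c_{j_-}q_D\neq 0$.
- Otherwise $in+j_+\le H$, and $g=z^{in+j_+}$ gives the value $c_{j_+}q_0\neq0$.

Set $\phi_i^T=f^{(i)T}\Gamma^{-1}$ for $i<p$, and $\phi_p=0$. For $i<p$ we have $\phi_i^TA^{n-1}e_1\ne0$, so there is a vector $\vartheta_i$ with
$$\phi_i^TA^{n-1}(Z+e_1\vartheta_i^T)=\phi_{i+1}^T.$$
Take $\theta_2^*,\vartheta_0,\dots,\vartheta_{p-1}$ as subsystems, merging any that coincide. Add arbitrary new vectors, including $\theta_1^*$, until there are $S$ distinct ones.

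Activate subsystem 2 at all times not divisible by $n$. Activate subsystem 1 only at multiples $k>np$ of $n$ for which $\vartheta_i$ was active at time $k-(i+1)n$ for every $i<p$. This can be arranged periodically, with every subsystem active at some multiple of $n$ in each period. The multiples of $n$ that exceed $n$ form an admissible set, since the matrix in (8) equals $\Gamma$ there.

For $k\in C_1$, equation (7) gives
$$\phi_i^Tx_{k-in}=\phi_{i+1}^Tx_{k-(i+1)n}+f^{(i)T}(u_{k-in-1},\dots,u_{k-in-n})^T.$$
Summing over $i$ and using (10) yields $\phi_0^Tx_k=0$, where $\phi_0\ne0$. ∎

Three consequences of Theorems 3 and 4 deserve mention.

- For almost every input, the number of admissible samples per subsystem that guarantees PE for all separated systems lies between $n(S-2)+1$ and $n(S+2)+1$. The total is $(1+o(1))nS^2$ as $S\to\infty$. This does not conflict with [1], because the system in Theorem 4, which depends on the input, violates general position.
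- Almost every multisine of Proposition 1 with $n(2S+1)+1$ terms is sufficient for ARX systems, and no multisine with at most $n(S-3)/4$ terms is. For FIR systems, $n$ sinusoids suffice for every $S$ at the counts of [1], since Theorem 1 with $d=1$ gives general position.
- Transcendental inputs are not essential. For fixed $N$, the inputs for which a conclusion of Theorem 2 or 3 fails form a semialgebraic set with no algebraically independent point. This set lies in an algebraic hypersurface. The conclusions thus hold on an open dense set, which contains rational inputs.

## 4 Concluding remarks

A single condition on the input guarantees identification of SL systems under hidden and arbitrary switching. For FIR systems, one scalar signal excites as well as independent generic regressors, and the exact sample requirement is linear in $S$. For noise-free ARX systems, the other subsystems can cancel the excitation of a given one. This raises the requirement to about $nS$ well-spaced samples per subsystem and $\Theta(nS)$ sinusoids.

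The results concern uniqueness and do not give an efficient algorithm for (2). The lower bounds on the number of samples hold for almost every input, and leave open whether exceptional inputs do better. Binary inputs, models with an intercept, the size of $\kappa$ in Proposition 2, and the shortest run length in Theorem 3 are not settled here.
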